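# Limits of Local Tolerances in Robust Distributed Kalman Filtering: Lower Bounds for Two-Axis Models

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study how much the choice of local tolerances can improve the robust event-triggered filter of Ghion and Zorzi, keeping its uniform consensus weights. Performance is the worst-case mean-square error over an ambiguity set of fixed radius. For a scalar random walk and fixed thresholds, the filter is minimax within a factor $O(\log^2\Delta)$ on every strongly connected network, where $\Delta$ is the largest neighborhood size. We then take two independent copies of a model, expressed in different units, and allow any tolerances fixed offline. All nodes transmit at each step, either by assumption or because one added stable state keeps the trigger firing. If the model is observable and invertible with spectral radius one, and the network is undirected, the error far from the sensors is at least the square of the minimax value, up to logarithmic factors. For two random walks we determine the order of the best attainable worst-node error on every strongly connected network. It is that of the non-robust filter, and it can be exponential in the number of nodes while the minimax value is quadratic.

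**Index Terms.** Robust distributed filtering, local tolerances, event-triggered communication, minimax lower bounds.

## I. Introduction

In a sensor network, many nodes learn about the state only through their neighbors. A standard solution is to average information pairs [4], and an event-triggered version of it retains mean-square stability [5]. When the model is uncertain, the prediction step can be replaced by the minimax step of Levy and Nikoukhah [2]. This step depends on the radius of a Kullback–Leibler ball, called the tolerance.

Ghion and Zorzi [1] combine these two ideas. They prove that the error is bounded under the global least favorable model when the tolerance is small. They also observe that their filter solves the minimax problem only suboptimally. Following [7], they mitigate this by giving each sensor its own tolerance, and they report a gain in simulation. It is then natural to ask how far the best choice of tolerances could go.

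The closest results do not answer this question. Zorzi [6] computes the least favorable performance of a robust diffusion filter. Qian et al. [8] characterize the steady state of the non-robust consensus filter, and Lyu et al. [9] study mismatched noise covariances. To our knowledge, no error lower bound valid for all local tolerances is available.

In this paper we prove three results. Below, $N$ is the number of nodes, $b$ is the radius of the ambiguity set, and $d$ is the distance of a node from the sensors.

1. For a scalar random walk, the filter of [1] has worst-case error $O((d+1)^2\log^2\Delta)$ for fixed $b$ and thresholds. This is minimax up to the logarithmic factor (Theorem IV.1).
2. Take two copies, in different units, of an observable and invertible model with spectral radius one. Let $r$ be the size of its largest Jordan block on the unit circle. For fixed $b$ and $d\geq1$ the minimax error has order $d^{2r}$. On every undirected network, every choice of tolerances gives error at least of order $(d^2/\log N)^{2r}$, once $d^2/\log N$ is large (Theorem V.1).
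3. For two random walks in different units, the best tolerances improve the worst-node error of the non-robust filter by at most a constant factor. The constant depends neither on the network nor on $b$ (Theorem VI.1).

In the last two results the tolerances are chosen offline and all nodes transmit at every step. We show that the rule of [1] behaves in this way, for any given thresholds, after one stable state is added to the model. The examples meet the invertibility, observability and connectivity assumptions of [1], and $b$ may be arbitrarily small.

The obstruction is that the robust step subtracts the same matrix from both copies. It can therefore never discard the information by which one copy exceeds the other, however old that information is.

Section II states the problem and Section III recalls the filter. Section IV treats the scalar case. Sections V and VI prove the lower bounds, Section VII evaluates them on three networks, and Section VIII concludes.

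*Notation.* Symmetric matrices are compared in the semidefinite order, and $\|x\|_\Omega^2=x^\top\Omega x$. The symbols $c$ and $\bar c$ denote positive constants that may change from line to line. They depend only on the base model and on the number $m$ introduced below. We write $f\asymp g$ if $cg\le f\le\bar cg$.

## II. Problem formulation

The network is a digraph with $N\ge2$ nodes and all self-loops. Let $\mathcal N_i$ be the set of in-neighbors of $i$, excluding $i$, and let $\Delta=\max_i(|\mathcal N_i|+1)$. The length of a shortest path from $j$ to $i$ is $\mathrm{dist}(j,i)$. As in [1], the consensus matrix $\Pi$ has entries $\pi_{ij}=(|\mathcal N_i|+1)^{-1}$ for $j\in\mathcal N_i\cup\{i\}$, and zero otherwise.

The nominal model is
$$x_{t+1}=Ax_t+Bw_t,\qquad y^i_t=C^ix_t+D^iv^i_t,$$
where $B$ and $D^i$ are invertible. The initial state is $x_0\sim\mathrm N(0,V)$ with $V>0$, and $u_t=\mathrm{col}(w_t,v_t)$ is an independent normalized Gaussian white noise. Put $Q=BB^\top$, $R^i=D^i(D^i)^\top$ and $S^i=(C^i)^\top(R^i)^{-1}C^i$. At nodes without measurements, $S^i=0$.

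A probability law is *admissible* if $x_0$ has its nominal law and the conditional law $\kappa_t$ of $u_t$ given $x_0,u_0,\dots,u_{t-1}$ satisfies
$$\mathbb E\big[D_{KL}(\kappa_t,\mathrm N(0,I))\mid y_0,\dots,y_{t-1}\big]\le b\quad\text{for all }t,$$
where $b>0$. This is the constraint of [1] without the Markov requirement. Our lower bounds use only independent noises $u_t\sim\mathrm N(\mu_t,I)$ with deterministic means, $\|\mu_t\|^2\le2b$. All statements therefore hold with that requirement too.

The *risk* of node $i$ is
$$\mathcal R_i=\limsup_{t\to\infty}\ \sup_{\text{admissible laws}}\mathbb E\|x_t-x^i_{t|t}\|^2 .$$
The *minimax risk* $\mathcal R_i^*$ is its infimum over all estimators based on the data that can reach $i$, namely $y^j_s$ with $s\le t-\mathrm{dist}(j,i)$.

Our examples are built from a *base model* $(A_0,B_0,C_0,D_0,V_0)$ of dimension $n_0$, under the following assumptions.

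**A1.** The network is strongly connected. The nodes of a nonempty set $\mathcal S$ measure the base state, all through $(C_0,D_0)$, and the other nodes do not.

**A2.** The pair $(A_0,C_0)$ is observable, and $A_0$ is invertible with spectral radius one.

Let $d_i=\min_{j\in\mathcal S}\mathrm{dist}(j,i)$. Let $r$ be the size of the largest Jordan block of $A_0$ on the unit circle, so that $\|A_0^k\|\asymp(k+1)^{r-1}$. The *random walk* is the base model $A_0=B_0=C_0=D_0=V_0=1$, for which $r=1$. A constant-velocity model has $r=2$.

For $m\ge1$, the *two-axis model* is
$$A=\mathrm{diag}(A_0,A_0),\quad B=\mathrm{diag}(B_0,\sqrt mB_0),\quad V=\mathrm{diag}(V_0,mV_0),$$
$$C^i=\mathrm{diag}(C_0,C_0),\quad D^i=\mathrm{diag}(D_0,\sqrt mD_0),\quad i\in\mathcal S.$$
Its axes are independent copies of the base model, whose units differ by the factor $\sqrt m$.

The *augmented model* has one more independent scalar state, $z_{t+1}=z_t/2+w^z_t$ with $z_0\sim\mathrm N(0,1)$. Every node measures $z_t$ with noise variance $(1+\beta)^{-1}$, where $\beta$ is the threshold in (3) below. The symbols $\mathcal S$ and $d_i$ still refer to the sensors of the two axes.

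We will use the following admissible law. Given $1\le K\le t$, choose a coordinate vector $g$ with $\sum_{k<K}\|(A_0^kB_0)^\top g\|\ge cK^r$. For $0\le k<K$, give the first-axis part of $w_{t-1-k}$ a mean of norm $\sqrt{2b}$ in the direction $(A_0^kB_0)^\top g$. We call this the *drift of length $K$*. Under it, the mean $\xi_s$ of the first-axis state vanishes for $s\le t-K$, and
$$\max_{s\le t}\|\xi_s\|^2\le\bar c\,bK^{2r},\qquad\|\xi_t\|^2\ge c\,bK^{2r}.\tag{1}$$

**Proposition II.1.** Under A1–A2, the base, two-axis and augmented models all satisfy
$$c\,(d_i^{2r-1}+b\,d_i^{2r})\le\mathcal R_i^*\le\bar c\,\big((d_i+1)^{2r-1}+b\,(d_i+1)^{2r}\big).\tag{2}$$

*Proof.* For $d_i\ge1$, apply the drift of length $d_i$ with a uniformly random sign. The first-axis vector $\sum_{k<d_i}A_0^kB_0w_{t-1-k}$ then has mean zero and is independent of $x_{t-d_i}$ and of the data available at $i$. Hence, for at least one sign, the error is at least its second moment $\sum_{k<d_i}\|A_0^kB_0\|_F^2+\|\xi_t\|^2$. This gives the lower bound.

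For the upper bound, take the last $n_0$ available measurements of a nearest node of $\mathcal S$. By observability they give an estimate of each axis at time $t-d_i$, whose error is a fixed linear function of the noises of $n_0$ steps. Multiply this estimate by $A_0^{d_i}$. Each coordinate of the resulting error has the form $\sum_kg_k^\top u_{t-k}$, with at most $d_i+n_0$ terms and $\|g_k\|\le\bar c(d_i+1)^{r-1}$. Estimate $z_t$, if present, by its local measurement. Lemma A.1 in the Appendix gives the claim. ∎

The estimator in this proof only requires forwarding one state vector per step along a shortest path.

## III. Robust event-triggered strategy

We recall the filter of [1], allowing arbitrary tolerances. An information pair $(q,\Omega)$ represents the estimate $\Omega^{-1}q$. Every node starts from $(0,V^{-1})$ and repeats four steps.

**Correction.** Node $i$ computes
$$\Omega^i_{t|t}=\Psi^i_{t|t-1}+S^i,\qquad q^i_{t|t}=q^i_{t|t-1}+(C^i)^\top(R^i)^{-1}y^i_t .$$

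**Information exchange.** Let $(\bar q^i_t,\bar\Psi^i_t)$ be the last transmitted pair, propagated to time $t$, and let $\bar x^i_t$ be its estimate. Fix thresholds $\alpha,\beta,\delta\ge0$. Node $i$ transmits its corrected pair unless $t\geq1$ and
$$\|x^i_{t|t}-\bar x^i_t\|^2_{\Omega^i_{t|t}}\le\alpha,\qquad(1+\beta)^{-1}\Omega^i_{t|t}\le\bar\Psi^i_t\le(1+\delta)\Omega^i_{t|t}.\tag{3}$$

**Information fusion.** Node $i$ averages its own corrected pair and those of its in-neighbors with the weights $\pi_{ij}$. For a silent neighbor $j$ it uses $(1+\delta)^{-1}(\bar q^j_t,\bar\Psi^j_t)$.

**Prediction.** The fused pair, and the last transmitted pair of node $i$, are propagated by
$$(q,\Omega)\mapsto(\Psi A\Omega^{-1}q,\Psi),\qquad\Psi=F(\Omega)-\theta I,\qquad F(\Omega)=(A\Omega^{-1}A^\top+Q)^{-1}.$$
Here $\theta\ge0$ is the unique solution of $\gamma(F(\Omega),\theta)=b^i_t$ with $\Psi>0$, where
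$$\gamma(\Omega,\theta)=\tfrac12\left\{\mathrm{tr}[(I-\theta\Omega^{-1})^{-1}-I]+\log\det(I-\theta\Omega^{-1})\right\}.$$

A *design* is any deterministic array of tolerances $b^i_t\in[0,\infty)$. It may depend on the whole model and network, and it may exceed $b$. Both strategies of [1] are designs. The *zero design* gives the non-robust filter of [5].

## IV. The scalar case

In this section the nominal model is a single random walk. Let $\lambda(b)\geq1$ solve $\lambda-\log\lambda-1=2b$. Then $\Psi=F(\Omega)/\lambda(b^i_t)$, so prediction multiplies the whole pair by
$$\frac1{\lambda(b^i_t)(1+\Omega)}.\tag{4}$$
The tolerance thus acts as the forgetting factor of a fading-memory filter [10].

By induction, each pair at time $t$ has the form
$$q=\sum_{k=0}^t\sum_{j\in\mathcal S}W_{kj}\,y^j_{t-k},\qquad\Omega=W_*+\sum_{k,j}W_{kj},$$
with nonnegative weights, where $W_*$ is the weight of the prior. For the corrected pair of node $i$, we have $W_{kj}=0$ unless $\mathrm{dist}(j,i)\le k$. For this pair set
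$$a_{kj}=W_{kj}/\Omega,\quad a_*=W_*/\Omega,\quad a_k=\sum_ja_{kj},\quad G_k=a_*+\sum_{l\ge k}a_l .$$
Thus $G_k$ is the fraction of the weight carried by data of age at least $k$. Substituting the model gives
$$x_t-x^i_{t|t}=a_*x_0+\sum_{k=1}^tG_kw_{t-k}-\sum_{k,j}a_{kj}v^j_{t-k}.\tag{5}$$
The weights may depend on the data through (3), so we bound them on every sample path.

**Proposition IV.1.** Assume A1 and $0<b_-\le b^i_t\le b$. Put $\lambda_-=\lambda(b_-)$, $L=1+\lambda_-/(\lambda_--1)$ and $\nu=3\lambda(b)\Delta(1+\beta)(1+\delta)$. For $t\ge d_i$ and $0\le k\le t$,
$$G_k\le\bar G_k:=\min\{1,\ L\nu^{d_i}\lambda_-^{-k}\}.$$

*Proof.* Correction introduces weight at most one at age zero. Fusion combines pairs with nonnegative coefficients of sum at most one. Prediction increases all ages by one and, by (4), multiplies the weights by at most $\lambda_-^{-1}$. Hence every pair satisfies $\sum_jW_{kj}\le\lambda_-^{-k}$ and $W_*\le\lambda_-^{-t}$. It follows that $\Omega^i_{t|t}G_k\le L\lambda_-^{-k}$.

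Since $F<1$, every pair has $\Omega\le2$, so the factor (4) is at least $1/(3\lambda(b))$. By (3), a neighbor $j$ contributes at least $\Omega^j_{t|t}/(\Delta(1+\beta)(1+\delta))$ to the fused information, whether or not it transmits. Thus $\Omega^i_{t+1|t+1}\ge\Omega^j_{t|t}/\nu$ for $j\in\mathcal N_i$. Sensors have information at least one, so $\Omega^i_{t|t}\ge\nu^{-d_i}$. ∎

**Theorem IV.1.** For the scalar random walk, assume A1 and $0<b_-\le b^i_t\le b$. There is a constant $M$, depending only on $b_-,b,\beta,\delta$, such that at every node
$$\mathcal R_i\le M(d_i+1)^2\log^2\Delta\qquad\text{and}\qquad\mathcal R_i\le M\,\mathcal R_i^*\log^2\Delta .$$

*Proof.* Let $K=\sum_{k\ge0}\bar G_k$. Summing the geometric tail gives $K\le M(d_i+1)\log\Delta$. The first term of (5) has second moment at most one. By Minkowski's inequality and Lemma A.1, the second has second moment at most $(2+4b)K^2$.

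For the third term, let $U_k$ be the maximum of $|v^j_{t-k}|$ over the at most $\Delta^k$ sensors with $\mathrm{dist}(j,i)\le k$, or zero if there are none. Let $E_k=\max\{0,U_k^2-4k\log\Delta\}$. The nominal expectation of $e^{E_k/4}$ is at most $1+\sqrt2<e$. Lemma A.1 therefore gives $\mathbb EE_k\le4(b+1)$.

Since $\sum_ka_k\le1$, $a_k\le\bar G_k$ and $\sum_kka_k\le K$,
$$\Big(\sum_{k,j}a_{kj}v^j_{t-k}\Big)^2\le\sum_ka_kU_k^2\le4K\log\Delta+\sum_k\bar G_kE_k .$$
The right side has expectation at most $4K(\log\Delta+b+1)$. Enlarging $M$ proves the first bound.

The second bound follows from (2) if $d_i\ge1$. If $d_i=0$, then $\mathcal R^*_i\ge1/2$, because this is the nominal variance of $x_t$ given the past and $y^i_t$. ∎

The local tolerances of [1, Sec. V] satisfy the hypothesis uniformly in the network. Let $P\ge1$ be the steady-state pseudo-nominal prediction variance of the centralized filter. Let $P_i$ be the same variance when, of the current measurements, only $y^i_t$ is used. With $\lambda=\lambda(b)$, their formula reduces to $\lambda(b^i)=1+(\lambda-1)P/P_i$. Since $P\le P_i\le\lambda P+1$, we get $2\lambda/(\lambda+1)\le\lambda(b^i)\le\lambda$. Nodes without sensors may use any tolerance in this range.

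## V. A lower bound for all local tolerances

We now turn to two axes and add one assumption.

**A3.** One of the following holds:

- (a) the model is the two-axis model, and every node transmits at every step;
- (b) the model is the augmented model, and rule (3) is used.

In both cases all information matrices are block diagonal. In case (b), the $z$-entry of $\Omega^i_{t|t}$ exceeds $1+\beta$, while that of $\bar\Psi^i_t$ is at most one. So (3) always fails, and again every node transmits. Under A3 the filter is therefore linear with deterministic gains, and its blocks interact only through $\theta$.

Let $F_0$ and $S_0^i$ be the prediction map and the measurement information of the base model. With full transmission and the zero design, its information matrices are
$$\Lambda^i_0=V_0^{-1}+S_0^i,\qquad\Lambda^i_t=S_0^i+F_0\Big(\sum_j\pi_{ij}\Lambda^j_{t-1}\Big).\tag{6}$$
Let $\Omega^i_{1,t}$ and $\Omega^i_{2,t}$ be the two axis blocks of $\Omega^i_{t|t}$, and put $\varepsilon=1-1/m$. The next proposition bounds the accumulated effect of all the robust steps on the first axis.

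**Proposition V.1.** Assume A1–A3 and $m>1$. For every design, node and time,
$$\varepsilon\Lambda^i_t+\Omega^i_{2,t}\le\Omega^i_{1,t}\le\Lambda^i_t .$$

*Proof.* We show that each step preserves $\varepsilon\Lambda+\Omega_2\le\Omega_1\le\Lambda$. The priors satisfy both relations with equality. Correction adds $S_0^i$ to $\Lambda$ and $\Omega_1$, and $S^i_0/m$ to $\Omega_2$. It preserves the relations because $\varepsilon+1/m=1$. Fusion preserves them by linearity.

The prediction map of the second axis is $\Omega_2\mapsto m^{-1}F_0(m\Omega_2)$. By Lemma A.2, $F_0$ is monotone and concave. Hence
$$F_0(\Lambda)\ge F_0(\Omega_1)\ge F_0\big(\varepsilon\Lambda+m^{-1}(m\Omega_2)\big)\ge\varepsilon F_0(\Lambda)+m^{-1}F_0(m\Omega_2).$$
Finally, the same matrix $\theta I\ge0$ is subtracted from both axes, which preserves both relations. ∎

We next bound $\Lambda^i_t$ from below. The argument applies Jensen's inequality to a Riccati-type map, a device familiar from filtering with intermittent observations [11].

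**Proposition V.2.** Assume A1–A2 and let the network be undirected. Then $\Lambda^i_t\ge N^{-\bar c}I$ for all $i$ and all $t\ge2N^3+n_0$.

*Proof.* Let $X_k$ be the Markov chain with transition matrix $\Pi$ and $X_0=i$. Define
$$Z_t=\Lambda_0^{X_t},\qquad Z_k=S_0^{X_k}+F_0(Z_{k+1}),\quad k<t.$$
By monotonicity, concavity and backward induction, $\mathbb E[Z_k\mid X_k]\le\Lambda^{X_k}_{t-k}$. In particular,
$$\Lambda^i_t\ge\mathbb EZ_0.\tag{7}$$

Let $\tau$ be the hitting time of $\mathcal S$. The expected commute time between two nodes equals $\sum_j(|\mathcal N_j|+1)$ times their effective resistance [12, Ch. 2]. Since resistance is at most distance, $\mathbb E\tau\le N^3$. Consider the event that $\tau\le2N^3$ and the chain then stays at $X_\tau$ for $n_0-1$ more steps. Its probability is at least $N^{1-n_0}/2$.

On this event, iterating (12) in the Appendix shows that $x^\top Z_\tau x$ is at least the minimum of
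$$\sum_{l=1}^{n_0}\|D_0^{-1}C_0\zeta_l\|^2+\sum_{l=1}^{n_0-1}\|w_l\|^2$$
subject to $\zeta_{l+1}=A_0\zeta_l+B_0w_l$ and $\zeta_{n_0}=x$. By observability, this objective is positive definite in $(\zeta_1,w_1,\dots,w_{n_0-1})$. Hence $Z_\tau\ge cI$.

Since $Z_k^{-1}\le A_0Z_{k+1}^{-1}A_0^\top+B_0B_0^\top$, we obtain $Z_0^{-1}\le\bar c(\tau+1)^{2r-1}I$ on the same event. Insert this into (7), and absorb the constants using $N\ge2$. ∎

**Theorem V.1.** Assume A1–A3, let $m>1$, and let the network be undirected. For every $b>0$, every design and every node,
$$\mathcal R_i\ge c\,b\left\lfloor\frac{c\,d_i^2}{\log N}\right\rfloor^{2r}.$$
Consequently, whenever $d_i^2\ge\bar c\log N$,
$$\mathcal R_i\ge\frac{c\,b}{(1+b)^2}\,\frac{(\mathcal R_i^*)^2}{\log^{2r}N}.$$

*Proof.* Let $K=\lfloor c_0d_i^2/\log N\rfloor$, where $c_0\le1/2$ will be fixed below. We may assume $K\ge1$. Then $d_i\ge1$ and $K\le N^2$. Take $t$ large and apply the drift of length $K$.

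Let $\hat\xi^j_s$ be the mean of the first-axis estimate at node $j$, and set $J^j_s=\|\hat\xi^j_s\|^2_{\Omega^j_{1,s}}$. By linearity, these means are the outputs of the filter when it is fed the measurements $C_0\xi_s$. They vanish for $s\le t-K$.

Apply Lemma A.2(ii) to fusion and correction, and Lemma A.2(i) to prediction. Subtracting $\theta I$ only decreases the weighted norm, so
$$J^j_s\le\|\xi_s\|^2_{S_0^j}+\sum_h\pi_{jh}J^h_{s-1}.$$
Iterating and using (1) gives
$$J^i_t\le\bar c\,bK^{2r}\sum_{k=1}^{K-1}\sum_{j\in\mathcal S}(\Pi^k)_{ij}.$$

The matrix $\Pi$ is reversible with respect to $p_j\propto|\mathcal N_j|+1$. For a reversible chain, the Varopoulos–Carne inequality [12, Thm. 13.4] states that
$$(\Pi^k)_{ij}\le2\sqrt{p_j/p_i}\,\exp\big(-\mathrm{dist}(j,i)^2/(2k)\big).$$
Here $p_j/p_i\le N$, and therefore $J^i_t\le\bar c\,bK^{2r}N^{7/2-1/(2c_0)}$.

Propositions V.1 and V.2 give $\Omega^i_{1,t}\ge\varepsilon N^{-\bar c}I$ for every design. Thus
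$$\|\hat\xi^i_t\|^2\le bK^{2r}N^{\bar c-1/(2c_0)},$$
with $\bar c$ independent of $c_0$. By (1), we can fix $c_0$ so small that $\|\hat\xi^i_t\|\le\|\xi_t\|/2$ for every $N\ge2$. The mean-square error is then at least $\|\xi_t-\hat\xi^i_t\|^2\ge c\,bK^{2r}$. This is the first claim, and the second follows from (2). ∎

For example, take two constant-velocity axes on a path with the sensor at one end, and fix $b$. The far end has minimax risk of order $N^4$. For large $N$, every design has risk at least of order $N^8/\log^4N$ there.

## VI. The best design for two random walks

Let the base model be the random walk. We can now allow directed networks and obtain matching bounds.

By [8, Thms. 1–2], recursion (6) converges to a unique positive definite fixed point when the state matrix is invertible, the system is collectively observable, and $\Pi$ is primitive and row stochastic. Here $\Lambda^i_t\to\omega_i\in(0,2)$, where
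$$\omega_i=\mathbf 1_{\mathcal S}(i)+\frac{\omega^F_i}{1+\omega^F_i},\qquad\omega^F_i=\sum_j\pi_{ij}\omega_j.\tag{8}$$
Put $\omega_*=\min_i\omega_i$ and $T=1/\omega_*>1/2$. The number $T$ depends only on the network and on $\mathcal S$.

Prediction multiplies a first-axis pair by $(F_0(\Omega)-\theta)/\Omega\in(0,1)$. So the weights of Section IV and formula (5) remain valid on that axis.

**Proposition VI.1.** Assume A1 and A3, with the random walk as base model and $m>1$. Let $\omega_i=\omega_*$ and suppose that $K=\lfloor\varepsilon T/40\rfloor\ge1$. For every design and all large $t$, the first-axis weights at node $i$ satisfy $G_1\ge\dots\ge G_K\ge1/2$.

*Proof.* Let $\Phi^j_k$ be the upper limit, as $t\to\infty$, of $\sum_{l<k}\sum_hW_{lh}$ in the corrected first-axis pair of node $j$. We prove by induction on $k$ that, for all $j$,
$$\Phi^j_k\le2(\omega_j-\omega_*)+16k\omega_*^2.\tag{9}$$
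This holds for $k=0$. If $\omega_j\ge2\omega_*$, it holds for every $k$, because Proposition V.1 gives $\Phi^j_k\le\omega_j$.

Suppose instead that $\omega_j<2\omega_*$. Since $\omega_*\le1/40$, node $j$ is not in $\mathcal S$, and (8) gives
$$\omega^F_j-\omega_j=\frac{\omega_j^2}{1-\omega_j}\le8\omega_*^2 .$$
Prediction does not increase weights, so
$$\Phi^j_{k+1}\le\sum_h\pi_{jh}\Phi^h_k\le2(\omega^F_j-\omega_*)+16k\omega_*^2\le2(\omega_j-\omega_*)+16(k+1)\omega_*^2 .$$
This proves (9).

At node $i$, Proposition V.1 also gives $\liminf_t\Omega^i_{1,t}\ge\varepsilon\omega_*$. Hence $\limsup_t(1-G_K)\le16K\omega_*/\varepsilon\le2/5$. ∎

**Theorem VI.1.** Assume A1 and A3, with the random walk as base model and $m>1$. Let $\mathcal R^0_i$ be the risk of the zero design. For every $b>0$,
$$c\,(T+bT^2)\le\inf_{\text{designs}}\max_i\mathcal R_i\le\max_i\mathcal R^0_i\le\bar c\,(T+bT^2),$$
where $c$ and $\bar c$ depend only on $m$.

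*Proof.* Let $\omega_i=\omega_*$ and $K=\lfloor\varepsilon T/40\rfloor$. Suppose first that $K\ge1$, so that $K\ge\varepsilon T/80$. Give the first-axis process noise the constant mean $\sqrt{2b}$. By Proposition VI.1, for large $t$ the error (5) has variance at least $K/4$ and mean at least $\sqrt{2b}\,K/2$. Hence $\mathcal R_i\ge K/4+bK^2/2$.

If $K=0$, then $T<40/\varepsilon$. The coefficients of $w_{t-1}$ and $-v^i_t$ in (5) are $G_1$ and $1-G_1$, with $G_1=1$ if $i\notin\mathcal S$. Giving these variables the mean $\sqrt{2b}$ is admissible, since they belong to different times. It yields $\mathcal R_i\ge1/2+2b\ge c(T+bT^2)$.

For the upper bound, take the zero design. Attach to each first-axis pair the number $H=tW_*+\sum_{k,j}kW_{kj}$. It is zero initially, unchanged by correction, and averaged by fusion. Prediction maps it to $(H+\Omega)/(1+\Omega)$. Hence $H\le1$ always, which means that at every node $i$
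$$\sum_{k=1}^tG_k\le1/\Lambda^i_t .$$

Write the two sums in (5) as $\sum_kg_k^\top u_{t-k}$. The vectors $g_k$ are deterministic, with $\|g_k\|\le2$ and $\limsup_t\sum_k\|g_k\|\le T+1$. Lemma A.1(ii) bounds the first-axis risk by $\bar c(T+bT^2)$. The second axis has the same normalized weights, so it obeys $m$ times this bound.

In case (b), the estimate of $z_t$ is a convex combination of the local measurement and of one half of the previous estimates. By Lemma A.1(i), the largest root-mean-square error $\eta_t$ over the nodes satisfies $\eta_t\le\eta_{t-1}/2+\sqrt{2+4b}$. This state therefore adds at most $8+16b$ to the risk. ∎

The lower bound $cT$ uses only variances, so it also holds under the nominal model. It carries over, for large $t$ within the horizon, to the global least favorable model of [2, Sec. V], which is the one used in [1]. Given $x_0$, that model multiplies the nominal noise density by $\exp(\frac12\sum_t\theta_t\|e_{t+1}\|^2)$ and normalizes it, where $e_t$ is the centralized prediction error. Whenever the model exists, its noise sequence has conditional covariance at least $I$.

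The condition $m>1$ cannot be dropped. Take $m=1$ and $b^i_t=b$, so that the two axes have equal information. The function $\gamma$ is a sum over the diagonal entries, and each term decreases with its entry. In case (b), the predicted information is at most $2/3$ on each axis and at least $4/5$ on $z$. In either case, each axis thus receives a share of the tolerance between $b/3$ and $b/2$. The proof of Theorem IV.1 applies to each axis, and the filter is minimax within $O(\log^2\Delta)$ for fixed $b$. For $m>1$, the same guarantee is recovered by running a separate scalar filter on each axis.

## VII. Examples

We evaluate Theorem VI.1 with $\mathcal S=\{1\}$. Let $p$ be the stationary distribution of $\Pi$. Averaging (8) against $p$ gives $\sum_ip_i(\omega_i^F)^2/(1+\omega^F_i)=p_1$. Since $\omega^F_i\ge1/T$,
$$T(T+1)\ge1/p_1.\tag{10}$$

**Complete graph.** All the $\omega_i^F$ equal one number $f$, with $f^2/(1+f)=1/N$. Since $T=1+1/f$, we get $T(T-1)=N$.

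**Undirected path $1,\dots,N$.** Here $Z_0\ge1/(1+\tau)$ in (7) whenever $\tau\le t$, and $\mathbb E\tau\le3N^2$. Jensen's inequality gives $T\le1+3N^2$.

Conversely, (8) gives $\omega_j^F-\omega_j\ge\omega_j^2$ for $j\ge2$. Summing from the far end yields $\omega_{j-1}-\omega_j\ge2\sum_{l\ge j}\omega_l^2$. Thus $\omega_j$ decreases with $j$, and $\omega_{j-\ell}\ge\omega_j+\ell^2\omega_j^2$ for $\ell<j$. Moving from $j$ toward the sensor, within $3\omega_j^{-1/2}$ steps we either double the information or reach node 1. Starting from $\omega_N=1/T$, we obtain $N-1\le3\sqrt T\sum_{h\ge0}2^{-h/2}$. Hence $T\asymp N^2$.

**Directed chain with feedback.** For $N\ge4$, let $\mathcal N_1=\{N\}$, $\mathcal N_N=\{N-1\}$, and $\mathcal N_j=\{j-1,N\}$ otherwise. Stationarity gives $p_1=2p_2/3$, and $p_j=p_{j+1}/2$ for $2\le j\le N-2$. So $p_1\le2^{3-N}$, and (10) yields $T\ge c\,2^{N/2}$.

Proposition II.1 and Theorem VI.1 now give the following orders at the worst node.

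| Network | Minimax risk | Risk with the best tolerances |
|---|---|---|
| Complete graph | $1+b$ | $\sqrt N+bN$ |
| Undirected path | $N+bN^2$ | $N^2+bN^4$ |
| Directed chain | $N+bN^2$ | at least $2^{N/2}+b\,2^N$ |

The last network has $\Delta=3$. For fixed $b$, the uniform tolerance therefore gives risk $O(N^2)$ on it when $m=1$. For any fixed $m>1$, every design gives exponential risk.

## VIII. Conclusion

For a scalar random walk, the filter of [1] is already close to minimax on every strongly connected network. For two axes in different units, no offline choice of local tolerances restores this property. When the axes are random walks, the best choice gains only a constant factor over the non-robust filter.

The lower bounds concern the consensus weights of [1] and runs in which all nodes transmit. They do not cover data-dependent tolerances, or silent steps, where the factor $(1+\delta)^{-1}$ discounts both axes. For $r\ge2$ we have not proved an upper bound matching Theorem V.1. The augmented model nevertheless shows that a near-minimax guarantee for all vector models requires more than choosing the tolerances offline.

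## Appendix

Both lemmas collect standard facts.

**Lemma A.1.** Every admissible law has the following properties, where $\mathbb E_0$ is expectation under $u\sim\mathrm N(0,I)$.

(i) For measurable $h\ge0$,
$$\mathbb Eh(u_t)\le b+\log\mathbb E_0e^{h(u)}.\tag{11}$$
In particular, $\mathbb E(g^\top u_t)^2\le(2+4b)\|g\|^2$.

(ii) For finitely many deterministic vectors $g_k$,
$$\mathbb E\Big(\sum_kg_k^\top u_{t-k}\Big)^2\le(4+8b)\sum_k\|g_k\|^2+4b\Big(\sum_k\|g_k\|\Big)^2.$$

*Proof.* The Donsker–Varadhan inequality states that $\int h\,d\kappa\le D_{KL}(\kappa,\mathrm N(0,I))+\log\mathbb E_0e^h$. Applying it to $\kappa_t$ and averaging gives (11). For a unit vector $g$, take $h=(g^\top u)^2/4$, for which $\mathbb E_0e^h=\sqrt2$.

Let $\mu_t$ be the mean of $\kappa_t$. The same inequality with $h=\mu_t^\top u$ gives $\mathbb E\|\mu_t\|^2\le2b$. Split $u_t=(u_t-\mu_t)+\mu_t$. The first parts are martingale differences, hence orthogonal, and (i) bounds their second moments. Minkowski's inequality bounds the sum of the second parts. Combining the two bounds gives (ii). ∎

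**Lemma A.2.** (i) The map $F$ is monotone and concave on positive definite matrices, and $\|A\zeta\|^2_{F(\Omega)}\le\|\zeta\|^2_\Omega$.

(ii) If $\Omega_j\ge0$, $\Omega=\sum_j\Omega_j>0$ and $x=\Omega^{-1}\sum_j\Omega_jx_j$, then $\|x\|_\Omega^2\le\sum_j\|x_j\|^2_{\Omega_j}$.

*Proof.* The minimum-norm formula gives
$$x^\top F(\Omega)x=\min\{\|\zeta\|^2_\Omega+\|w\|^2:\ A\zeta+Bw=x\}.\tag{12}$$
The right side is a minimum of nondecreasing affine functions of $\Omega$, so it is monotone and concave. Taking $w=0$ gives the inequality in (i). In (ii), the difference between the two sides is $\sum_j\|x_j-x\|^2_{\Omega_j}\ge0$. ∎
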